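\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\BC}{B_{\mathbb C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\re}{Re}
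\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Exact Multilinear Relaxation Without a Shift for\\ Gaussian Inhomogeneous Polynomials on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimization of a degree-$p$ polynomial on the unit sphere can be relaxed to a multilinear problem in $p$ unit vectors. For inhomogeneous polynomials this relaxation can be inexact. Zhu, Chen and Zhou restore exactness for cubics by subtracting $\alpha\|\x\|^2$, and their bound on $\alpha$ has order $n^{3/2}$ for Gaussian data in dimension $n$. We ask how much of this shift a typical instance needs, and show that it needs none. For every $p\ge3$ and every inhomogeneous Gaussian mixture of degree $p$, with probability at least $1-e^{-cn}$, all global minimizers of the unshifted relaxation have equal blocks. The least shift that gives exactness is negative and of order $\sqrt n$, and exactness survives adversarial perturbations of a small constant relative size. The proof passes to the complex ball, where the Grace--Walsh--Szeg\H{o} theorem makes the relaxation exact for every polynomial. We show that a real Gaussian polynomial gains only $o(\sqrt n)$ from complex arguments, and remove this remaining gap by a rigidity argument.
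\end{abstract}

\section{Introduction}

Splitting the variable into blocks is a standard approach to polynomial optimization on the unit sphere $D\subset\R^n$. Let $Q$ be a real polynomial of degree $p$ and put $\tilde\x=(1,\x^\top)^\top$. Then $Q(\x)=\mathcal A[\tilde\x]^p$ for a unique symmetric tensor $\mathcal A$, and the problem
\begin{equation}\label{spop}
\min_{\x\in D}\ Q(\x)\tag{SPOP}
\end{equation}
has the relaxation
\begin{equation}\label{smop}
\min_{\x_1,\dots,\x_p\in D}\ F_Q(\x_1,\dots,\x_p):=\mathcal A[\tilde\x_1,\dots,\tilde\x_p].\tag{SMOP}
\end{equation}
The polar form $F_Q$ is affine in each block, so one block can be optimized in closed form. Zhu, Chen and Zhou \cite{ZCZ} use this pair of problems, with $p=3$, to compute the steps of a third-order trust-region method.

If $Q$ is homogeneous, Banach's theorem \cite{Banach} gives $\max|F_Q|=\max|Q|$. Lower-order terms destroy this identity, and the two minima can differ \cite[Example 3.1]{ZCZ}. The remedy in \cite{ZCZ} is to replace $Q$ by $Q-\alpha\|\x\|^2$. This leaves the minimizers of \eqref{spop} unchanged and pulls the blocks of \eqref{smop} together. For $p=3$ the two values agree once $\alpha\ge3\sqrt2\|\mathcal A\|_F$ \cite[Theorem 3.1]{ZCZ}, and this shift is then used on Gaussian test problems.

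We ask how large a shift such random problems actually require. For Gaussian coefficients the bound above has order $n^{3/2}$, while the objective has order $\sqrt n$. Sharper norm estimates can lower the bound, but any shift that makes the polynomial concave is at least a positive multiple of $\sqrt n$ (Remark~\ref{rem:concave}). The true threshold turns out to be negative. With overwhelming probability, an inhomogeneous Gaussian polynomial $P$ of any fixed degree $p\ge3$ satisfies
\begin{equation}\label{eq:growth}
F_P(\x_1,\dots,\x_p)\ \ge\ \min_D P+c\sqrt n\sum_{i<j}\|\x_i-\x_j\|^2
\qquad\text{for all }\x_1,\dots,\x_p\in D .
\end{equation}

Our results are the following.
\begin{itemize}
\item \emph{Exactness without a shift.} Every global minimizer of the unshifted relaxation has equal blocks, even after an adversarial perturbation of small constant relative size (Theorem~\ref{thm:main}).
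\item \emph{The critical shift.} The least admissible shift lies between $-C\sqrt n$ and $-c\sqrt n$ (Corollary~\ref{cor:shift}).
\item \emph{Real and complex maxima.} A real Gaussian polynomial has asymptotically the same maximum modulus on the complex ball as on the real sphere (Theorem~\ref{thm:complex}). In particular, the real and complex spectral norms of a real symmetric Gaussian tensor agree to leading order.
\end{itemize}

\paragraph{Related work: multilinear equivalences and Gaussian maxima.}
Equivalences of Banach type underlie the block methods of \cite{ZQY,CHLZ}. The quartic equivalences in \cite{CHWZ,CCWF} rely on concavity, and the cubic one in \cite{ZCZ} on concavity in the non-augmented directions. We know of no earlier exactness theorem for random inhomogeneous instances without a concavifying shift. Over $\mathbb C$ exactness is classical: it is H\"ormander's extension \cite{Hormander} of the Grace--Walsh--Szeg\H{o} theorem.

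Our random polynomial is the mixed spherical spin glass, whose free energy is given by the Crisanti--Sommers formula \cite{CS,Talagrand,WKChen}. Real and complex Gaussian tensors are compared in \cite{FLN,DM}, each ensemble being optimized over its own field. Here the coefficients stay real and only the argument becomes complex, which leads to a vector spin glass with a nonconvex covariance. Upper bounds for such models are due to Mourrat \cite{Mourrat}, and their free energies were recently identified; see \cite{CIM,CM,BCHIM} and the work on vector spherical models cited in \cite{BCHIM}. We need one inequality from this theory, Proposition~\ref{prop:frames}. We claim no novelty for it, but include a direct proof.

\paragraph{Organization of the Paper}
Section~\ref{sec:model} sets up the model and states the main theorem. Section~\ref{sec:det} contains the deterministic part of the proof and Section~\ref{sec:prob} the probabilistic part. Section~\ref{sec:concl} lists what remains open. Proposition~\ref{prop:frames} is proved in Appendix~\ref{app}.

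\paragraph{Preliminaries}
Polynomials on $\R^n$ are real, of degree at most $p$, and without constant term. We write $Q=\sum_{k=1}^pQ_k$, where $Q_k(\x)=\mathcal Q_k[\x]^k$ with $\mathcal Q_k$ symmetric, and
\[
\|Q\|:=\sum_{k=1}^p\ \max_{\x_1,\dots,\x_k\in D}|\mathcal Q_k[\x_1,\dots,\x_k]| .
\]
The closed unit ball of $\mathbb C^n$ is $\BC$. On it, $Q$, $F_Q$ and their derivatives are bounded by $C_p\|Q\|$, where $C_p$ depends only on $p$. A tuple $X=(\x_1,\dots,\x_p)$ is \emph{diagonal} if $\diam X:=\max_{i,j}\|\x_i-\x_j\|=0$. We put $\V_{n,d}=\{U\in\R^{n\times d}:U^\top U=I\}$, and use the Frobenius inner product for matrices and tensors. Positive constants $c,C$ never depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$ for all large $n$.

\section{Quadratic Shifts and the Gaussian Model}\label{sec:model}

In terms of the homogeneous parts of $Q$,
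\begin{equation}\label{eq:polar}
F_Q(X)=\sum_{k=1}^p\binom pk^{-1}\sum_{i_1<\dots<i_k}\mathcal Q_k[\x_{i_1},\dots,\x_{i_k}].
\end{equation}
Hence, on $D^p$, the polar form of $Q-\alpha\|\x\|^2$ equals $F_Q-\alpha+\frac{\alpha}{p(p-1)}\sum_{i<j}\|\x_i-\x_j\|^2$.

\begin{definition}[Critical shift]
The relaxation is \emph{exact at $\alpha\in\R$} if
\begin{equation}\label{eq:exact}
F_Q(X)+\frac{\alpha}{p(p-1)}\sum_{i<j}\|\x_i-\x_j\|^2\ge\min_DQ\qquad\text{for all }X\in D^p .
\end{equation}
The infimum of these $\alpha$ is denoted by $\alpha_*(Q)$.
\end{definition}

Fix $\gamma_1,\dots,\gamma_p\ge0$, not all zero. Let $G_k\in(\R^n)^{\otimes k}$ be independent tensors with independent standard normal entries, and set
\begin{equation}\label{eq:model}
P(\x)=\sum_{k=1}^p\gamma_k\langle G_k,\x^{\otimes k}\rangle,
\qquad \xi(q)=\sum_{k=1}^p\gamma_k^2q^k .
\end{equation}
The choice $\gamma_k=\Delta^k/k!$ gives a Taylor model with symmetrized Gaussian derivatives on the sphere of radius $\Delta$.

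\begin{assumption}[Inhomogeneous of degree $p$]\label{ass}
We have $p\ge3$, $\gamma_p>0$, and $\gamma_k>0$ for at least one $k<p$.
\end{assumption}

\begin{theorem}[Exactness without a shift]\label{thm:main}
Under Assumption~\ref{ass} there is $c>0$, depending only on $p$ and $\gamma_1,\dots,\gamma_p$, such that the following holds w.o.p. For every polynomial $E$ with $\|E\|\le c\sqrt n$, every global minimizer of $F_{P+E}$ on $D^p$ is diagonal.
\end{theorem}

The perturbation $E$ may depend on $P$. For $E=0$, the minimizers of \eqref{smop} are exactly the tuples $(\x,\dots,\x)$ with $\x$ a minimizer of \eqref{spop}.

\begin{corollary}\label{cor:shift}
Under Assumption~\ref{ass}, w.o.p. $-C\sqrt n\le\alpha_*(P)\le-c\sqrt n$, and \eqref{eq:growth} holds.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $E=c\sqrt n\|\x\|^2$ gives \eqref{eq:exact} at $\alpha=-c\sqrt n$, which is \eqref{eq:growth} after renaming $c$. Testing \eqref{eq:exact} on a tuple with $\x_1=-\x_2$ gives $\alpha_*(P)\ge-\frac12p(p-1)\|P\|$. Finally, $\|P\|\le C\sqrt n$ w.o.p. by \eqref{eq:size} below.
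\end{proof}

\begin{remark}[Comparison with concavifying shifts]\label{rem:concave}
For $p=3$ the shift of \cite{ZCZ} is $(\sqrt3+o(1))\gamma_3n^{3/2}$. The curvature condition behind it \cite[Lemma 3.1]{ZCZ} requires $2\alpha\ge\lambda_{\max}(\nabla^2P(\x))$ on $D$. At a fixed $\x$, the Hessian restricted to $\x^\perp$ is a GOE matrix with off-diagonal variance $\xi''(1)$. That condition therefore forces $\alpha\ge(1-o(1))\sqrt{\xi''(1)n}$.
\end{remark}

\begin{remark}[The ball constraint]
A function that is affine in each block has the same minimum on a product of balls as on the product of their boundaries. So whenever the unshifted problem \eqref{smop} is exact, its value is also $\min_{\|\x\|\le1}P$. The trust-region problem then needs no slack variable.
\end{remark}

\section{Optimization of the Polar Form over the Complex Ball}\label{sec:det}

This section is deterministic. It is convenient to maximize, and the results will be applied to $Q=-(P+E)/\sqrt n$. We start with the classical fact behind the argument.

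\begin{lemma}[H\"ormander \cite{Hormander}]\label{lem:grace}
For all $\w_1,\dots,\w_p\in\BC$ there is $\w\in\BC$ with $F_Q(\w_1,\dots,\w_p)=Q(\w)$.
\end{lemma}

\begin{proof}
Walsh's coincidence theorem \cite[Section 3.4]{RS} concerns a symmetric function of several complex variables that is affine in each of them. It states that any value taken with all arguments in a closed disc is also taken with all arguments equal to one point of that disc. Suppose that $\w_1=\dots=\w_j\ne\w_{j+1}$. The complex line through these two points meets $\BC$ in a closed disc. By Walsh's theorem on this disc, we can make the first $j+1$ blocks equal without changing the value. Induction on $j$ finishes the proof.
\end{proof}

Define the complex maximum, and the deficit of $X\in D^p$, by
\[
M(Q):=\max_{\BC}\re Q,\qquad \delta_Q(X):=M(Q)-F_Q(X).
\]
By Lemma~\ref{lem:grace}, $\re F_Q\le M(Q)$ on $\BC^p$, so $\delta_Q(X)\ge0$.

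A real tuple with a small deficit must nearly satisfy more equations than the KKT conditions. Let $\g_l$ be the gradient of $F_Q$ at $X$ in block $l$. For distinct $i,j,l$, let $\g_{ijl}$ be the gradient in block $l$ of
\[
F_Q(X\text{ with }\x_j\text{ replaced by }\x_i)-F_Q(X\text{ with }\x_i\text{ replaced by }\x_j),
\]
and put
\[
\res_Q(X):=\max\Big\{\max_l\|\g_l-\langle\g_l,\x_l\rangle\x_l\|,\ \max_{i,j,l}\|\g_{ijl}\|\Big\}.
\]
This is a seminorm in $Q$. It is bounded by $C_p\|Q\|$ and is $C_p\|Q\|$-Lipschitz in $X$.

\begin{lemma}[Additional optimality conditions]\label{lem:res}
For $p\ge3$ and $X\in D^p$, we have $\res_Q(X)^2\le C_p\|Q\|\,\delta_Q(X)$.
\end{lemma}

\begin{proof}
Fix distinct $i,j,l$ and write $\x_i=\bu+\bv$, $\x_j=\bu-\bv$. Then $\w=\bu+\ii\bv$ is a complex unit vector. Displaying only blocks $i$ and $j$, symmetry and affinity in each block give
\[
F_Q(\w,\w)=F_Q(\x_i,\x_j)+\tfrac{\ii}{2}\big[F_Q(\x_i,\x_i)-F_Q(\x_j,\x_j)\big].
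\]
Replacing both blocks by $\w$ thus preserves the real part of the value, and turns the gradient in block $l$ into $\g_l+\frac\ii2\g_{ijl}$. Now maximize the real part over block $l$ in $\BC$. By Lemma~\ref{lem:grace},
\[
F_Q(X)-\langle\g_l,\x_l\rangle+\big(\|\g_l\|^2+\tfrac14\|\g_{ijl}\|^2\big)^{1/2}\le M(Q).
\]
Rearranging and squaring, with $\delta=\delta_Q(X)$, we obtain
\[
\|\g_l-\langle\g_l,\x_l\rangle\x_l\|^2+\tfrac14\|\g_{ijl}\|^2\le\delta\,(2\|\g_l\|+\delta)\le C_p\|Q\|\,\delta. \qedhere
\]
\end{proof}

The vectors $\g_{ijl}$ vanish on the diagonal, so tuples close to it need a separate argument.

\begin{lemma}[Rigidity near the diagonal]\label{lem:local}
Let $p\ge3$ and $a,L>0$. There is $\eta=\eta(p,a,L)\in(0,1)$ with the following property. If $\|Q\|\le L$ and $M(Q)\ge a$, then every KKT point $X$ of $F_Q$ on $D^p$ with $\diam X\le\eta$ and $\delta_Q(X)\le\eta$ is diagonal.
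\end{lemma}

\begin{proof}
Implied constants depend only on $p$ and $L$. Suppose, after relabeling, that $\x_1\ne\x_2$. Let $\x$ and $\e$ be the unit vectors along $\x_1+\x_2$ and $\x_1-\x_2$. They are orthogonal, and all blocks lie within $2\eta$ of $\x$. Hence $M(Q)-Q(\x)=O(\eta)$. Put $r=\langle\x,\nabla Q(\x)\rangle$ and $s=\eta^{1/3}$.

Let $A$ be the symmetric matrix of mixed second derivatives of $F_Q$ in blocks $1$ and $2$, so that $\g_1-\g_2=-A(\x_1-\x_2)$. The KKT conditions read $\g_l=\lambda_l\x_l$. Taking the inner product with $\x_1-\x_2$ gives
\[
-\e^\top A\e=\tfrac12(\lambda_1+\lambda_2).
\]
At $(\x,\dots,\x)$ the block gradients equal $\nabla Q(\x)/p$, and the mixed derivative equals $\nabla^2Q(\x)/(p(p-1))$. Therefore
\[
-\nabla^2Q(\x)[\e]^2=(p-1)r+O(\eta).
\]
The point $\x\cos s+\ii\e\sin s$ lies in $\BC$, so
\[
M(Q)\ge\re Q(\x\cos s+\ii\e\sin s)=Q(\x)-\tfrac{s^2}{2}\big(r+\nabla^2Q(\x)[\e]^2\big)+O(s^3).
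\]
The last two displays yield $(p-2)r\le O(s)$.

On the other hand, $h(z)=M(Q)-\re Q(z\x)$ is harmonic and nonnegative on the unit disc, and $h(0)\ge a$. Harnack's inequality gives $h(1-s)\ge as/2$. Since $h(1-s)=sr+O(s^2)$, we get $r\ge a/2-O(s)$. As $p\ge3$, the two bounds on $r$ are incompatible for small $\eta$.
\end{proof}

\begin{example}
A zero deficit does not by itself force equal blocks. Let $Q(s,t)=\gamma s+t^3$ with $0<\gamma<1$. Then $M(Q)=\max_DQ$, and the real maximizer $(s,t)$ has $t>0$. The tuple $((s,t),(s,-t),(s,-t))$ has zero deficit. Excluding such tuples will require the randomness of $P$.
\end{example}

\section{Probabilistic Analysis}\label{sec:prob}

The proof of Theorem~\ref{thm:main} has three steps, summarized in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{What is shown about an optimal tuple $X$ of the relaxation.}\label{tab}
\begin{tabular}{lll}
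\hline
Conclusion & Reason & Reference\\
\hline
The deficit is small & complex and real maxima nearly agree & Theorem~\ref{thm:complex}\\
$\diam X$ is small & otherwise $X$ solves too many equations & Lemmas~\ref{lem:res}, \ref{lem:far}\\
$X$ is diagonal & rigidity near the diagonal & Lemma~\ref{lem:local}\\
\hline
\end{tabular}
\end{table}

\subsection{Technical preliminaries}

We use two standard facts; see \cite{Vershynin}. First, for $\rho\le1$ the manifold $\V_{n,d}$ has a $\rho$-net in operator norm with at most $(3/\rho)^{dn}$ points. A ball of radius $\rho$ therefore has Haar measure at least $(\rho/3)^{dn}$. Second, nets, Sudakov minoration and Gaussian concentration give
\begin{equation}\label{eq:size}
\E\|P\|\le C\sqrt n,\qquad\text{and w.o.p.}\quad c\sqrt n\le\max_DP\le\|P\|\le C\sqrt n .
\end{equation}

We also use the Crisanti--Sommers formula, proved in \cite{Talagrand} for even mixtures and in \cite{WKChen} for general ones. For $\beta>0$ and the uniform probability measure $\sigma$ on $D$,
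\begin{equation}\label{eq:cs}
\begin{gathered}
\lim_{n\to\infty}\frac1n\E\log\int_De^{\beta\sqrt nP}d\sigma=\inf_\chi\mathcal C_\beta(\chi),\\
2\,\mathcal C_\beta(\chi):=\beta^2\int_0^1\chi\,\xi'\,dq+\int_0^{\hat q}\frac{dq}{\hat\chi(q)}+\log(1-\hat q).
\end{gathered}
\end{equation}
Here $\chi:[0,1]\to[0,1]$ is nondecreasing and equals $1$ on $[\hat q,1]$ for some $\hat q<1$, and $\hat\chi(q)=\int_q^1\chi$. The value does not change if $\hat q$ is increased. The linear term of $P$ is covered by the cited results: by rotation invariance, it is an external field whose strength converges to $\gamma_1$. Rounding $\chi$ upwards shows that the infimum may be restricted to positive step functions.

The last ingredient is a one-sided analogue of \eqref{eq:cs} on $\V_{n,2}$, whose Haar probability measure we denote by $\nu$. Paths of symmetric matrices are ordered by the semidefinite order $\preceq$.

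\begin{proposition}\label{prop:frames}
Let $W_k\in(\R^2)^{\otimes k}$ for $1\le k\le p$, and put
\[
H(U)=\sum_k\langle G_k,U^{\otimes k}W_k\rangle,\qquad \zeta(R)=\sum_k\langle W_k,R^{\otimes k}W_k\rangle .
\]
Let $\pi$ be a continuous, piecewise linear, nondecreasing path of symmetric $2\times2$ matrices with $\pi(0)=0$ and $\pi(1)=I$. Let $m:[0,1]\to(0,1]$ be a nondecreasing step function that equals $1$ on $[\hat q,1]$, where $\pi(\hat q)\prec I$. Then, with $\phi(q)=\int_q^1m\,d\pi$,
\[
\limsup_{n\to\infty}\frac2n\E\log\int e^{\sqrt nH}d\nu\le\int_0^1m\,d\zeta(\pi)+\int_0^{\hat q}\tr(\phi^{-1}d\pi)+\log\det\phi(\hat q).
\]
\end{proposition}

\subsection{Real and complex maxima}

Complex arguments can increase a real form considerably. The form $\frac12[(x_1+\ii x_2)^p+(x_1-\ii x_2)^p]$ has maximum $1$ on $D$ and reaches $2^{p/2-1}$ on $\BC$. For Gaussian polynomials there is no gain to leading order, even if each degree may choose its own phase.

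\begin{theorem}\label{thm:complex}
For the model \eqref{eq:model} and every $\delta>0$, w.o.p.
\[
\max_{\w\in\BC}\ \sum_{k=1}^p|P_k(\w)|\le\max_DP+\delta\sqrt n .
\]
\end{theorem}

\begin{proof}
After multiplication by a phase, a complex unit vector has orthogonal real and imaginary parts, the real part being at least as long. It then equals $U\bv_\tau$, where
\[
U\in\V_{n,2},\qquad \bv_\tau=\Big(\sqrt{\tfrac{1+\tau}2},\ \ii\sqrt{\tfrac{1-\tau}2}\Big)^\top,\qquad\tau\in[0,1].
\]
So the left side of the claim is the maximum over $\tau$ and over phases $\theta=(\theta_1,\dots,\theta_p)$ of
\[
Z_{\theta,\tau}:=\max_{U\in\V_{n,2}}h(U),\qquad h(U):=\re\sum_k\theta_kP_k(U\bv_\tau).
\]
Let $e_*=\liminf_n n^{-1/2}\E\max_DP$. We first show that, for fixed $\theta$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:fixed}
\limsup_n\ n^{-1/2}\,\E Z_{\theta,\tau}\le e_* .
\end{equation}

Fix $\beta\ge1$, a positive step function $\chi$ as in \eqref{eq:cs}, and an admissible $\hat q>\tau$. We apply Proposition~\ref{prop:frames} with $W_k=2\beta\gamma_k\re(\theta_k\bv_\tau^{\otimes k})$, so that $H=2\beta h$. Writing $r=\min(q,\tau)$, we choose
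\[
\pi(q)=\operatorname{diag}\Big(\frac{q+r}{1+\tau},\frac{q-r}{1-\tau}\Big),\qquad
m(q)=\begin{cases}\chi(q)/2,&q<\tau,\\ \chi(q),&q\ge\tau.\end{cases}
\]
This choice is borrowed from the study of two real replicas with overlap $\tau$ \cite{Talagrand,PT}.

We have $\bar\bv_\tau^\top\pi(q)\bv_\tau=q$ and $\bv_\tau^\top\pi(q)\bv_\tau=r$, and hence
\[
\zeta(\pi(q))=2\beta^2\sum_k\gamma_k^2\big(q^k+\re(\theta_k^2)\,r^k\big).
\]
The derivative of this function is at most $4\beta^2\xi'$ on $(0,\tau)$ and equals $2\beta^2\xi'$ on $(\tau,1)$. Thus $\int m\,d\zeta(\pi)\le2\beta^2\int\chi\xi'$. Direct integration gives
\[
\phi(q)=\operatorname{diag}\Big(\frac{\hat\chi(q)}{1+\tau},\frac{\hat\chi(\max(q,\tau))}{1-\tau}\Big).
\]
It follows that $\tr(\phi^{-1}d\pi)=2\,dq/\hat\chi(q)$ on both sides of $\tau$, and that $\det\phi(\hat q)=(1-\hat q)^2/(1-\tau^2)$. The bound in Proposition~\ref{prop:frames} is therefore at most $4\,\mathcal C_\beta(\chi)-\log(1-\tau^2)$. By \eqref{eq:cs}, $\inf_\chi\mathcal C_\beta\le\beta e_*$, so
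\[
\limsup_n\frac1n\E\log\int e^{2\beta\sqrt nh}d\nu\le2\beta e_*-\tfrac12\log(1-\tau^2).
\]
The function $h$ is $C_p\|P\|$-Lipschitz. Restricting the integral to the ball of radius $1/\beta$ around a maximizer, and using \eqref{eq:size}, we get
\[
\frac1n\E\log\int e^{2\beta\sqrt nh}d\nu\ge2\beta n^{-1/2}\,\E Z_{\theta,\tau}-C-2\log(3\beta).
\]
Dividing by $2\beta$ and letting $\beta\to\infty$ proves \eqref{eq:fixed}.

Both $Z_{\theta,\tau}$ and $\max_DP$ are $\sqrt{\xi(1)}$-Lipschitz functions of the Gaussian entries. By \eqref{eq:fixed} and concentration, $Z_{\theta,\tau}\le\max_DP+\delta\sqrt n/2$ w.o.p. Finally,
\[
|Z_{\theta,\tau}-Z_{\theta',\tau'}|\le C_p\|P\|\big(\|\theta-\theta'\|+\|\bv_\tau-\bv_{\tau'}\|\big).
\]
In view of \eqref{eq:size}, it suffices to take a union bound over a finite set of pairs $(\theta,\tau)$ with $\tau\in(0,1)$, chosen independently of $n$.
\end{proof}

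\subsection{Separated blocks}

A tuple with a prescribed Gram matrix of rank $d$ has about $dn$ degrees of freedom. We show that, off the diagonal, the condition $\res_P(X)=0$ contains about $(d+1)n$ independent equations. The count rests on an algebraic lemma.

\begin{lemma}\label{lem:rank}
Let $p\ge3$ and $0\le\kappa\le p-2$. Let $\ba_1,\dots,\ba_p$ be unit vectors that span $\R^d$ and are not all equal. Put $\ell_i(\s)=1+\langle\ba_i,\s\rangle$, $\ell=\prod_i\ell_i$, and, for distinct $i,j,l$,
\[
f_l=\frac{\ell}{\ell_l},\qquad f_{ijl}=(\ell_i^2-\ell_j^2)\,\frac{\ell}{\ell_i\ell_j\ell_l}.
\]
Keep only the homogeneous parts of degrees $\kappa$ and $p-1$ in each of these polynomials. The resulting polynomials span a space of dimension at least $d+1$.
\end{lemma}

\begin{proof}
\emph{Case $d\ge2$.} The parts of degree $p-1$ suffice. Let $u_i=\langle\ba_i,\s\rangle$. After division by $\prod_iu_i$, these parts are
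\[
\frac1{u_l}\qquad\text{and}\qquad\frac{u_i}{u_ju_l}-\frac{u_j}{u_iu_l}.
\]
Reciprocals of pairwise nonproportional linear forms are linearly independent, because each has a pole that the others lack. If the $\ba_i$ lie on more than $d$ lines through the origin, we are done. Otherwise they lie on exactly $d$ independent lines, and in suitable linear coordinates each $u_i$ is $\pm s_b$ for some $b$. Choose $u_i=\pm s_1$, $u_j=\pm s_2$ and any third index $l$, say with $u_l=\pm s_b$. The Laurent monomials $s_1/(s_2s_b)$ and $s_2/(s_1s_b)$ are distinct, and at least one of them is not among $1/s_1,\dots,1/s_d$. This gives $d+1$ independent elements.

\emph{Case $d=1$.} Each $\ba_i$ is $\pm1$, and both signs occur. Changing the sign of $s$ if necessary, choose distinct indices with $\ba_i=\ba_l=1$ and $\ba_j=-1$. Let $h=\ell/(\ell_i\ell_j\ell_l)=\sum_kh_ks^k$. This polynomial has degree $p-3$, only real roots, and $h_0=1$. Since
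\[
f_j=(1+s)^2h,\qquad f_l=(1-s^2)h,\qquad f_{ijl}=4sh,
\]
the span contains $h$, $sh$ and $s^2h$. Only $s^2h$ has a term of degree $p-1$. It remains to show that $h_\kappa$ and $h_{\kappa-1}$ are not both zero. This is clear for $\kappa=0$ and $\kappa=p-2$. For other $\kappa$, if both vanished, then $0$ would be a multiple root of the nonzero polynomial $h^{(\kappa-1)}$. By Rolle's theorem, a multiple root of a derivative of a real-rooted polynomial is a root of the polynomial itself. This contradicts $h_0=1$.
\end{proof}

\begin{lemma}\label{lem:far}
Under Assumption~\ref{ass}, for every $\eta>0$ there is $\rho>0$ such that w.o.p.
\[
\res_P(X)\ge\rho\sqrt n\qquad\text{for all }X\in D^p\text{ with }\diam X\ge\eta .
\]
\end{lemma}

\begin{proof}
First fix the Gram matrix $\Gamma$ of a nondiagonal tuple. Let $d$ be its rank and write $\Gamma_{ij}=\langle\ba_i,\ba_j\rangle$ with $\ba_i\in\R^d$. The tuples with Gram matrix $\Gamma$ are $X_V=(V\ba_1,\dots,V\ba_p)$ with $V\in\V_{n,d}$.

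For a polynomial $f=\sum_{k=0}^{p-1}\langle f^{[k]},\s^{\otimes k}\rangle$ on $\R^d$, with symmetric tensors $f^{[k]}$, define
\[
\mathbf y_f=\sum_{k=1}^p\binom pk^{-1}\mathcal P_k\big[V^{\otimes(k-1)}f^{[k-1]},\,\cdot\,\big]\in\R^n ,
\]
where $\mathcal P_k$ is the symmetrization of $\gamma_kG_k$. By \eqref{eq:polar}, at $X_V$ we have $\g_l=\mathbf y_{f_l}$ and $\g_{ijl}=\mathbf y_{f_{ijl}}$. For $\e,\e'$ orthogonal to the range of $V$,
\[
\E\,\langle\mathbf y_f,\e\rangle\langle\mathbf y_{f'},\e'\rangle=\langle\e,\e'\rangle\sum_{k=1}^p\frac{\gamma_k^2}{k\binom pk^2}\,\big\langle f^{[k-1]},f'^{[k-1]}\big\rangle .
\]
By Assumption~\ref{ass} and Lemma~\ref{lem:rank}, there are $d+1$ polynomials among the $f_l$ and $f_{ijl}$ on whose span the last sum is positive definite. Project the corresponding vectors $\mathbf y_f$ onto the orthogonal complement of the range of $V$. Their coordinates form $n-d$ independent copies of a nondegenerate Gaussian vector in $\R^{d+1}$, whose law does not depend on $n$ or $V$. Each projection has norm at most $\res_P(X_V)$. Multiplying the maximal density by the volume of a ball gives, for $n\ge2d$ and $t>0$,
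\[
\mathbb P\big(\res_P(X_V)\le t\sqrt n\big)\le(Ct)^{(d+1)(n-d)}.
\]

Suppose that the event \eqref{eq:size} holds and that $\res_P(X_V)\le\rho\sqrt n$ for some $V$. Then some point of a fixed $\rho$-net of $\V_{n,d}$ has residual at most $C\rho\sqrt n$. This has probability at most
\[
(3/\rho)^{dn}(C\rho)^{(d+1)(n-d)},
\]
which is below $e^{-n}$ for a small $\rho=\rho_\Gamma$ and all large $n$.

It remains to let $\Gamma$ vary. A tuple with Gram matrix $\Gamma'$, viewed as an $n\times p$ matrix, equals $O\Gamma'^{1/2}$ with $O\in\V_{n,p}$. It lies within $\|\Gamma'^{1/2}-\Gamma^{1/2}\|$ of the tuple $O\Gamma^{1/2}$, whose Gram matrix is $\Gamma$. By the Lipschitz bound, w.o.p. $\res_P\ge\rho_\Gamma\sqrt n/2$ for all $\Gamma'$ in a neighborhood of $\Gamma$ that does not depend on $n$. The Gram matrices of tuples with $\diam X\ge\eta$ form a compact set, so finitely many such neighborhoods cover it.
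\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=-(P+E)/\sqrt n$ with $\|E\|\le c\sqrt n$. Note that $-P$ has the same law as $P$. By \eqref{eq:size} there are $a,L>0$ such that w.o.p. $\|Q\|\le L$ and $M(Q)\ge a$, for all small $c$ and all such $E$. Take $\eta$ from Lemma~\ref{lem:local}, and then $\rho$ from Lemma~\ref{lem:far}. For a $\delta>0$ to be chosen, assume also the event of Lemma~\ref{lem:far} and the event of Theorem~\ref{thm:complex} for $-P$. None of these events involves $E$.

Let $X$ minimize $F_{P+E}$ on $D^p$. Then $X$ maximizes $F_Q$, so $F_Q(X)\ge\max_DQ$ and
\[
\delta_Q(X)\le M(Q)-\max_DQ\le\delta+C_pc .
\]
Lemma~\ref{lem:res} now gives
\[
n^{-1/2}\res_P(X)\le\res_Q(X)+C_pc\le\big(C_pL(\delta+C_pc)\big)^{1/2}+C_pc .
\]
Choose $\delta$ and $c$ so small that the first bound is at most $\eta$ and the second is less than $\rho$. Lemma~\ref{lem:far} forces $\diam X<\eta$. Since $X$ is a KKT point, it is diagonal by Lemma~\ref{lem:local}.
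\end{proof}

\begin{remark}[Inhomogeneity is necessary]
If $P=P_p$, changing the signs of two blocks preserves $F_P$, so nondiagonal minimizers always exist. If moreover $p$ is even, then $\min F_P=-\max_D|P|$, and the unshifted relaxation is inexact with probability $1/2$. Indeed, $P$ and $-P$ have the same law, and a tie $\max_DP=-\min_DP$ has probability zero because $P$ has an independent Gaussian component along $\|\x\|^p$.
\end{remark}

\begin{remark}[The failure probability]
If $\gamma_2>0$, the unshifted relaxation is inexact with probability at least $e^{-Cn}$, so the order $n$ in the exponent cannot be improved. To see this, write $P(\x)=t\langle\e_1,\x\rangle^2+P'(\x)$ with $t=\gamma_2(G_2)_{11}$. For a large constant $C_0$, the independent events $\|P'\|\le C_0\sqrt n$ and $t>2pC_0\sqrt n$ occur together with probability at least $e^{-Cn}$. Then $\min_DP\ge-C_0\sqrt n$. However, blocks $\pm\e_1$ with signs as balanced as possible give $F_P\le-t/p+C_0\sqrt n<-C_0\sqrt n$.
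\end{remark}

\section{Conclusion}\label{sec:concl}

Lower-order terms can make the multilinear relaxation inexact, but for Gaussian data in high dimension they almost never do. In every degree $p\ge3$, the blocks of an optimal tuple coincide without a shift, and they still coincide under a repulsive shift of order $\sqrt n$.

These statements concern global minimizers. They do not say that a block method finds one, and a shift may still help to remove nondiagonal stationary points. Our constants come from compactness and are not explicit. It remains open whether $\alpha_*(P)/\sqrt n$ converges, and whether the theorem extends to non-Gaussian coefficients.

\appendix
\section{Proof of Proposition~\ref{prop:frames}}\label{app}

The scheme follows \cite{Mourrat,CIM,CM}: add hierarchical Gaussian fields, optimize over their strengths, and obtain concentration from the second-order condition at the optimum.

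\paragraph{Discrete form.}
Let $m=m_l$ on $(q_{l-1},q_l)$, where $0=q_0\le\dots\le q_K\le\hat q<q_{K+1}=1$ and $0<m_1<\dots<m_{K+1}=1$. Put $\pi_l=\pi(q_l)$, $\phi_l=\phi(q_l)$ and $w_l=m_{l+1}-m_l$. By inserting empty intervals we may assume that $K\ge1$ and that $\bar w:=\max_{1\le l\le K}w_l$ is as small as we like. The claimed bound is $\mathcal E+\mathcal S$, where
\[
\mathcal E=\zeta(I)-\sum_{l=1}^Kw_l\zeta(\pi_l),\qquad
\mathcal S=\sum_{l=1}^K\frac1{m_l}\log\frac{\det\phi_{l-1}}{\det\phi_l}+\log\det\phi_K .
\]
Summation by parts gives
\begin{equation}\label{eq:A}
A_l:=I-\sum_{j=l}^Kw_j\pi_j=\phi_l+m_l\pi_l=\phi_{l-1}+m_l\pi_{l-1}.
\end{equation}

\paragraph{Interpolation.}
For $U\in\R^{n\times2}$ let $\Phi(U)=(U^{\otimes k}W_k)_k$, so that $\langle\Phi(U),\Phi(U')\rangle=\zeta(U^\top U')$. Put $z_0=(G_k)_k$, $m_0=m_1$ and $w_0=0$. Let $z_1,\dots,z_K$ be independent standard Gaussian $n\times2$ matrices. For $t\in[0,1]$ and invertible $2\times2$ matrices $B=(B_1,\dots,B_K)$, define
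\[
\Psi_K=\log\int\exp\Big(\sqrt{nt}\,H(U)+\sqrt n\sum_{l=1}^K\langle z_lB_l,U\rangle\Big)d\nu,
\qquad
\Psi_{l-1}=\frac1{m_l}\log\E_{z_l}e^{m_l\Psi_l}\quad(0\le l\le K).
\]
Consider the tilted law under which $z_l$, given its predecessors, has density $e^{m_l(\Psi_l-\Psi_{l-1})}$ with respect to Gaussian measure, and $U$ is then drawn from the Gibbs measure defining $\Psi_K$. Write $\sE=\sE_{-1}$ for its expectation, $\sE_l$ and $\Var_l$ for conditioning on $z_0,\dots,z_l$, and $\sE_{K+1}$ for the identity.

If $sY$ is added to the exponent, backward induction gives, at $s=0$,
\begin{gather}
\partial_s\Psi_l=\sE_lY,\qquad
\partial_s^2\Psi_l=\sum_{j=l+1}^{K+1}m_j\,\sE_l(\sE_jY-\sE_{j-1}Y)^2\ge m_1\Var_lY\qquad(l\ge-1),\label{eq:d1}\\
\partial_s^2\Psi_l+m_l(\partial_s\Psi_l)^2=\sE_l\Big[Y^2-\sum_{j=l}^Kw_j(\sE_jY)^2\Big]\qquad(l\ge0).\label{eq:d2}
\end{gather}
All exponents are Lipschitz in the Gaussian variables, which justifies the differentiations. Put
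\[
\mu_l=\sE_lU,\qquad R_l=\sE[\mu_l^\top\mu_l],\qquad T_l=I-\sum_{j=l}^Kw_j\mu_j^\top\mu_j .
\]
Since $(\mu_l)$ is a martingale, $0\preceq R_1\preceq\dots\preceq R_K\preceq I$. Gaussian integration by parts, with \eqref{eq:d2} and its polarization, yields
\begin{equation}\label{eq:ibp}
\sE_{l-1}[z_l^\top U]=\sqrt n\,B_l\,\sE_{l-1}T_l,\qquad
\frac2n\,\partial_t\Psi_{-1}=\zeta(I)-\sum_{l=1}^Kw_l\,\sE\|\sE_l\Phi(U)\|^2 .
\end{equation}

For $\Lambda\succ0$ let $b(\Lambda)=\tr\Lambda-\log\det\Lambda-2\ge0$. Fix $\varepsilon>0$, put $\Sigma_l=B_l^\top B_l$, and define
\[
J(t,B)=\frac2n\Psi_{-1}-\sum_{l=1}^K\langle\Sigma_l,A_l\rangle-\varepsilon\sum_{l=1}^Kb(\Sigma_l).
\]
Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed, uniformly in $t$. The constant $C_\zeta$ depends only on $\zeta$.

\paragraph{Step 1: the value at $t=0$.}
Let $Z$ be a standard Gaussian $n\times2$ matrix. Then $Z=US^{1/2}$, where $S=Z^\top Z$ is independent of $U\sim\nu$. By the central limit theorem, the event $\Omega=\{nI\preceq S\preceq(n+\sqrt n)I\}$ has probability bounded below. By symmetry, $\E[S^{1/2}\mid\Omega]=s_nI$ with $s_n\ge\sqrt n$. For $y\in\R^{n\times2}$, the function $s\mapsto\int e^{s\langle y,U\rangle}d\nu$ is even and convex. Jensen's inequality therefore gives
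\[
\int e^{\sqrt n\langle y,U\rangle}d\nu\le\E[e^{\langle y,Z\rangle}\mid\Omega].
\]
For any $\Lambda\succ0$ we have $\mathbf 1_\Omega\le\exp(\frac12\sqrt n\tr\Lambda-\frac12\langle\Lambda-I,S-nI\rangle)$. A Gaussian integral then gives
\[
\log\int e^{\sqrt n\langle y,U\rangle}d\nu\le\tfrac12\tr(y\Lambda^{-1}y^\top)+\tfrac n2\,b(\Lambda)+\tfrac{\sqrt n}2\tr\Lambda+O(1).
\]
Take $\Lambda=\Lambda_K$, where $\Lambda_0=\phi_0^{-1}$ and $\Lambda_l=\Lambda_{l-1}+m_l\Sigma_l$. Integrating out $z_l$ changes the matrix of the quadratic form from $\Lambda_l^{-1}$ to $\Lambda_{l-1}^{-1}$, and adds $\frac n{2m_l}\log(\det\Lambda_l/\det\Lambda_{l-1})$. Hence, at $t=0$,
\[
\frac2n\Psi_{-1}\le b(\Lambda_K)+\sum_l\frac1{m_l}\log\frac{\det\Lambda_l}{\det\Lambda_{l-1}}+\frac{\tr\Lambda_K}{\sqrt n}+o(1).
\]
By \eqref{eq:A} and $\pi_K=I-\phi_K$,
\[
\sum_l\langle\Sigma_l,A_l\rangle=\sum_l\frac{\langle\Lambda_l,\phi_l\rangle-\langle\Lambda_{l-1},\phi_{l-1}\rangle}{m_l}+\langle\Lambda_K,I-\phi_K\rangle .
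\]
Put $b_l=b(\phi_l^{1/2}\Lambda_l\phi_l^{1/2})\ge0$, so that $b_0=0$. Subtracting the last two displays gives
\[
\frac2n\Psi_{-1}-\sum_l\langle\Sigma_l,A_l\rangle\le\mathcal S-\sum_{l=1}^K\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)b_l+\frac{\tr\Lambda_K}{\sqrt n}+o(1).
\]
Since $\tr\Sigma\le2b(\Sigma)+4$, we conclude that for large $n$, uniformly in $B$,
\begin{equation}\label{eq:t0}
J(0,B)\le\mathcal S+o(1)-\frac\varepsilon2\sum_lb(\Sigma_l).
\end{equation}

\paragraph{Step 2: optimality conditions.}
By \eqref{eq:ibp}, $|\partial_tJ|\le\zeta(I)$. Jensen's inequality gives $\Psi_{-1}\ge0$, so $J(t,I,\dots,I)\ge-2K$. Together with \eqref{eq:t0}, this shows that $J(t,\cdot)$ attains its maximum. It also shows that all maximizers lie in a compact set of invertible matrices, independent of $t$ and of large $n$. In Steps 2--4 we fix $t>0$ and a maximizer $B$.

By \eqref{eq:d1} and \eqref{eq:ibp}, $\nabla_{B_l}\Psi_{-1}=nB_l\,\sE T_l$. The first-order condition is thus $\sE T_l-A_l=\varepsilon(I-\Sigma_l^{-1})$, which implies
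\begin{equation}\label{eq:first}
\sum_{j=l}^Kw_j(R_j-\pi_j)\succeq-\varepsilon I\qquad(1\le l\le K).
\end{equation}
The second-order condition bounds the second derivative of $\Psi_{-1}$ in each entry of $B_l$ by $O(n)$. By \eqref{eq:d1}, the entries of $z_l^\top U$ have variance $O(1)$. By \eqref{eq:ibp}, those of $\sE_{l-1}T_l$ have variance $O(1/n)$. The same holds for $\sE_{l-1}T_{l+1}=\sE_{l-1}\sE_lT_{l+1}$, where $T_{K+1}=I$. As $T_{l+1}-T_l=w_l\mu_l^\top\mu_l$, we obtain
\begin{equation}\label{eq:second}
\sE\big\|\sE_{l-1}[\mu_l^\top\mu_l]-R_l\big\|=o(1).
\end{equation}

\paragraph{Step 3: concentration in a given direction.}
We claim that
\begin{equation}\label{eq:pin}
\sE\|\mu_{l-1}^\top(U-\mu_l)\|^2=o(1)\qquad(1\le l\le K).
\end{equation}
Each entry of $\mu_{l-1}^\top U$ has the form $\langle V,U\rangle$, where $V$ is determined by $z_0,\dots,z_{l-1}$ and $\|V\|_F\le1$. We may assume $V\ne0$. Let $e$ be the unit vector along $VB_l^{-1}$, and write $z_l=se+z'$ with $z'\perp e$. Condition on $z_0,\dots,z_{l-1},z'$, and let $f(s)=\Psi_l$. By \eqref{eq:d1},
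\[
|f'|=O(\sqrt n),\qquad f''\ge m_1n\,\|VB_l^{-1}\|_F^{-2}\,\Var_l\langle V,U\rangle\ge0 .
\]
The conditional density of $s$ is $\varrho\propto e^{m_lf-s^2/2}$. By convexity, $\varrho(s+u)\ge\varrho(s)e^{au-u^2/2}$ with $a=m_lf'(s)-s$. Integrating in $u$ shows that $\varrho\le1$. Hence $\int f''\varrho\le2\sup|f'|=O(\sqrt n)$. It follows that $\sE\Var_l\langle V,U\rangle=O(n^{-1/2})$, which proves \eqref{eq:pin}.

\paragraph{Step 4: the derivative in $t$.}
Let $\delta_l=\sE\|\mu_l-\mu_{l-1}\|_F^2$. The martingale property gives $\sum_l\delta_l\le2$ and
\[
\sE\big\|\sE_{l-1}[\mu_l^\top\mu_l]-\mu_{l-1}^\top\mu_{l-1}\big\|\le\delta_l .
\]
Combining this with \eqref{eq:second} and \eqref{eq:pin}, we see that $\mu_{l-1}^\top\mu_{l-1}$ and $\mu_{l-1}^\top U$ are both within $3\sqrt{\delta_l}+o(1)$ of $R_l$ in expected norm. Expanding $\|\sE_l\Phi(U)-\Phi(\mu_{l-1})\|^2\ge0$ gives
\[
\|\sE_l\Phi(U)\|^2\ge2\,\sE_l\zeta(\mu_{l-1}^\top U)-\zeta(\mu_{l-1}^\top\mu_{l-1}).
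\]
The function $\zeta$ is Lipschitz on contractions, and $\sum_lw_l\sqrt{\delta_l}\le\sqrt{2\bar w}$. Therefore
\[
\sum_lw_l\,\sE\|\sE_l\Phi(U)\|^2\ge\sum_lw_l\zeta(R_l)-C_\zeta\sqrt{\bar w}-o(1).
\]
Tensor products preserve the order of positive semidefinite matrices. So on such matrices the gradient $\nabla\zeta$ is positive semidefinite and nondecreasing. The matrices $N_l=\int_0^1\nabla\zeta((1-s)\pi_l+sR_l)\,ds$ thus satisfy $0=:N_0\preceq N_1\preceq\dots\preceq N_K\preceq\nabla\zeta(I)$. By \eqref{eq:first},
\[
\sum_lw_l\big(\zeta(R_l)-\zeta(\pi_l)\big)=\sum_l\Big\langle N_l-N_{l-1},\sum_{j\ge l}w_j(R_j-\pi_j)\Big\rangle\ge-C_\zeta\varepsilon .
\]
Inserting these bounds in \eqref{eq:ibp}, we find that at every maximizer
\[
\partial_tJ\le\mathcal E+C_\zeta(\sqrt{\bar w}+\varepsilon)+o(1).
\]

\paragraph{Step 5: conclusion.}
The function $t\mapsto\max_BJ(t,B)$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_tJ$ at a maximizer. By \eqref{eq:t0} and Step 4,
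\[
\max_BJ(1,B)\le\mathcal E+\mathcal S+C_\zeta(\sqrt{\bar w}+\varepsilon)+o(1).
\]
On the other hand, choosing $B_l=\sqrt\varepsilon I$ and applying Jensen's inequality gives
\[
\max_BJ(1,B)\ge\frac2n\E\log\int e^{\sqrt nH}d\nu-K\varepsilon\big(2+b(\varepsilon I)\big).
\]
Let $n\to\infty$, then $\varepsilon\to0$, and finally $\bar w\to0$. \qed

\end{document}
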